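# The Price of the Regularization Path under Limited Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Koren (2012) showed that a learner who sees only $k$ of the $d$ attributes of each example can solve Lasso and Ridge regression with no more attributes in total than a full-information learner. Their algorithms need the regularization parameter before the first attribute is read. We prove that for the Lasso this is unavoidable. In high dimension and for $k\le\varepsilon^{-1/2}$, learning the Lasso path to accuracy $\varepsilon$ takes $\tilde\Theta(d/(k^2\varepsilon^{5/2}))$ examples, against $\tilde O(d/(k\varepsilon^2))$ for any one of its points. For fixed $k$ we determine the complexity in all dimensions, up to a logarithm. It reaches $d^2/\varepsilon^2$, the cost of estimating every covariance separately. The exponent $5/2$ becomes $3$ for the elastic net and $2+q/2$ with $q$ regularization parameters. The Ridge path carries no polynomial overhead.

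## 1. Introduction

A regularized regression is seldom solved for just one value of its parameter. The usual output is the *regularization path*, from which a user later picks a trade-off between fit and model size. With full information the path is statistically free: a sample of size $O(\log d/\varepsilon^2)$ estimates the loss uniformly over the $\ell_1$ ball, and so serves all values of the parameter at once.

Now suppose that only $k$ attributes of each example can be measured, as in a clinical study that allows a few tests per participant. Hazan and Koren (2012) solve the Lasso in this model with $O(d\log d/(k\varepsilon^2))$ examples. This saves a factor of $d$ over Cesa-Bianchi et al. (2010) and matches the attribute count of full information. The saving comes from sampling attributes in proportion to the weights of the current regressor, so the measurements are tailored to one value of the parameter. We ask: *can the same number of attributes suffice if the parameter is chosen after the study is over?*

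For the Lasso the answer is no, and we determine the price. Table 1 lists the results. In every row, a single parameter value costs only $\tilde O(d/(k\varepsilon^2))$ examples.

| Path | Regime | Number of examples |
|:--|:--|:--:|
| Lasso | $d\gtrsim\varepsilon^{-3/2}$, $k\le\varepsilon^{-1/2}$ | $\tilde\Theta\big(\frac{d}{k^2\varepsilon^{5/2}}\big)$ |
| Lasso | $k$ fixed | $\tilde\Theta\big(\frac{d}{\varepsilon^2}\min\{d,\varepsilon^{-1/2}\}\big)$ |
| Elastic net | $d\gtrsim\varepsilon^{-2}$, $k\le\varepsilon^{-1}$ | $\tilde\Theta\big(\frac{d}{k^2\varepsilon^{3}}\big)$ |
| Lasso with $q$ blocks | $d\gtrsim\varepsilon^{-1-q/2}$, $k\le\varepsilon^{-q/2}$ | $\tilde\Theta\big(\frac{d}{k^2\varepsilon^{2+q/2}}\big)$ |
| Ridge | all | $\tilde O\big(\frac{d}{k\varepsilon^2}\big)$ |

*Table 1. Sample complexity of regularization paths. Each $\tilde\Theta$ hides one factor of $\log(d/\varepsilon)$, in the upper bound.*

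By the first row, the Lasso path is attribute efficient only once the budget reaches about $\varepsilon^{-1/2}$. By the second, when $k$ is fixed and $\varepsilon\le d^{-2}$, the entire factor of $d$ gained by Hazan and Koren is lost.

### 1.1. Related work

Learning with limited attribute observation (LAO) goes back to Ben-David and Dichterman (1998). For a single Lasso problem, Cesa-Bianchi et al. (2010) proved a lower bound of $\Omega(d/\varepsilon)$ attributes. Chen and de Wolf (2023) raised it to $\tilde\Omega(d/\varepsilon^2)$, which is, to our knowledge, also the best previous lower bound for the path. Both proofs hide a set of attributes that are correlated with the label. We hide many sets, each correlated with other *attributes* and useful only on a short stretch of the path. Hidden correlated pairs were used for information-constrained lower bounds by Shamir (2014), and our change of measure follows the pattern of Auer et al. (2002). Bullins et al. (2016) give LAO impossibility results for non-smooth losses and for $k=1$.

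The quantity $\varepsilon^{-1/2}$ is familiar as the number of pieces in an approximate path. Mairal and Yu (2012) proved an upper bound of this order for the Lasso. Giesen et al. (2012) proved upper and lower bounds for general parameterized problems. These results concern the description of a path when the data are fully known. Our covering argument is a variant of theirs, and of Dudley's (1974) approximation of convex bodies.

Sampling attributes according to estimated second moments, which we use for Ridge regression, was proposed by Kukliansky and Shamir (2015). See also Pavez and Ortega (2018).

## 2. Setting and Result Statement

### 2.1. Regularization paths

Examples $(\mathbf x,y)\in\mathbb R^d\times[-1,1]$ are drawn independently from an unknown distribution, and $L(\mathbf w)=\frac12\mathbf E(\mathbf w^\top\mathbf x-y)^2$. Except in the Ridge case we assume $\|\mathbf x\|_\infty\le1$. Let $W$ be the unit $\ell_1$ ball, and put
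$$V(B)=\min_{\|\mathbf w\|_1\le B}L(\mathbf w),\qquad B\in[0,1].$$

A learner receives $m$ examples. It sees all the labels and at most $k$ attributes of each example, where $2\le k\le d$. It may be randomized, may choose each read in the light of all earlier ones, and may return to an example whose budget is not exhausted. Afterwards it outputs a regressor $\mathbf w_B$ for every $B\in[0,1]$. We say that it *succeeds at $B$* if
$$\|\mathbf w_B\|_1\le B\quad\text{and}\quad L(\mathbf w_B)\le V(B)+\varepsilon .$$
It succeeds *with slack $\alpha$* if the first condition is relaxed to $\|\mathbf w_B\|_1\le(1+\alpha)B$. Throughout, $\varepsilon\le1/2$.

With several parameters we use the penalized form
$$F_\lambda(\mathbf w)=L(\mathbf w)+\sum_{l=1}^q\lambda_lR_l(\mathbf w),\qquad\lambda\in[0,2]^q .$$
Each $R_l$ is convex, and on $W$ it has values in $[0,1]$ and subgradients of sup-norm at most $2$. Success at $\lambda$ means returning $\mathbf w_\lambda\in W$ with $F_\lambda(\mathbf w_\lambda)\le\min_WF_\lambda+\varepsilon$. We have two cases in mind.

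- **Elastic net** (Zou & Hastie, 2005): $q=2$, $R_1=\|\mathbf w\|_1$ and $R_2=\|\mathbf w\|_2^2$.
- **Lasso with $q$ blocks:** the attributes are partitioned into $q$ nonempty blocks, and $R_l$ is the $\ell_1$ norm on block $l$.

A *weak path learner* succeeds with probability at least $1/2$ for each distribution and each parameter value separately. A *strong path learner* succeeds, for each distribution, at all parameter values simultaneously with probability at least $9/10$. Our lower bounds hold for weak learners, and our algorithms are strong learners.

### 2.2. Limitations on learning the path

The main result is the following.

**Theorem 2.1.** *There are absolute constants $\alpha_0,C>0$ with the following property. If $\varepsilon\le\alpha_0$ and $d\ge C\varepsilon^{-3/2}$, every weak learner of the Lasso path needs*
$$m=\Omega\Big(\frac{d}{k^2\varepsilon^{5/2}}\Big).$$
*More generally, if $\varepsilon\le\alpha\le\alpha_0$ and $d\ge C/(\varepsilon\sqrt\alpha)$, every weak learner with slack $\alpha$ needs $m=\Omega\big(d/(k^2\varepsilon^2\sqrt\alpha)\big)$.*

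For a fixed budget, no relation between $d$ and $\varepsilon$ is required.

**Theorem 2.2.** *Fix $k\ge2$. For all $d\ge d_0(k)$ and $\varepsilon\le\varepsilon_0(k)$, every weak learner of the Lasso path needs*
$$m=\Omega_k\Big(\frac d{\varepsilon^2}\min\{d,\varepsilon^{-1/2}\}\Big).$$

Each further parameter costs another factor of $\varepsilon^{-1/2}$.

**Theorem 2.3.** *Fix $q\ge1$, and let $\varepsilon\le\varepsilon_0(q)$ and $d\ge C_q\varepsilon^{-1-q/2}$. For the Lasso with $q$ blocks, and any partition, every weak path learner needs*
$$m=\Omega_q\Big(\frac{d}{k^2\varepsilon^{2+q/2}}\Big).$$
*The bound for $q=2$ also holds for the elastic net.*

These bounds depend on the budget being enforced on every example. If it holds only in expectation, the learner can read a $k/d$ fraction of the examples in full and obtain the path from $O(d\log d/(k\varepsilon^2))$ examples.

### 2.3. Algorithmic results

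**Theorem 2.4.** *There are strong path learners that use*
$$m=O\Big(\frac{d\log(d/\varepsilon)}{k\varepsilon^2}\Big(1+\frac Nk\Big)\Big)$$
*examples, where*

- *$N=\varepsilon^{-1/2}$ for the Lasso path;*
- *$N=\alpha^{-1/2}\log(1/\varepsilon)$ for the Lasso path with slack $\alpha\in[\varepsilon,1]$;*
- *$N=\varepsilon^{-q/2}$ for any $q$ penalties as in Section 2.1, with a constant depending on $q$.*

Alternatively, split the attributes into groups of size at most $\lfloor k/2\rfloor$ and read each pair of groups on $O(\log d/\varepsilon^2)$ examples. By Hoeffding's inequality this estimates all second moments of $(\mathbf x,y)$, and hence $L$ uniformly on $W$, from $O(d^2\log d/(k^2\varepsilon^2))$ examples. Together with Theorem 2.4, this gives the upper bounds in the first four rows of Table 1.

**Theorem 2.5.** *Assume $\|\mathbf x\|_2\le1$. With $O\big(\frac{d\log d}{k\varepsilon^2}(1+\frac{\log d}k)\big)$ examples one can compute a quadratic $\hat L$ such that, with probability at least $9/10$, $|\hat L(\mathbf w)-L(\mathbf w)|\le\varepsilon$ for all $\|\mathbf w\|_2\le1$.*

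Minimizing $\hat L$ over Euclidean balls then gives the whole Ridge path to accuracy $2\varepsilon$.

## 3. Lower bounds for LAO path learning

We first describe the idea for the Lasso. There are about $\varepsilon^{-1/2}$ groups of *anchor* attributes, each of size about $1/\varepsilon$. As $B$ varies, the optimal regressor moves a constant amount of weight from one group to the next. The average of the active group carries noise of variance about $\varepsilon$. For each group, a hidden set of *candidate* attributes can cancel a constant fraction of this noise, so an accurate regressor must find that set.

A hidden candidate has correlation about $\varepsilon$ with the anchors of its own group, and none with the other groups or the label. There are thus $d\varepsilon^{-1/2}$ pairs of a candidate and a group to test. Each test needs $\varepsilon^{-2}$ joint observations, and one example supplies at most $k^2$ of them.

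### 3.1. The construction

Fix $q\ge1$. The construction has integer parameters $n,r,g,D$ with $Dg\le d$, and real parameters $\sigma,\omega\in(0,1]$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^q$.

**The grid.** Let $\beta=1/(4q)$. For $t\in\mathbb R^q$ near $t^0=(\frac12,0,\dots,0)$, define the following functions of $t$:
$$a=\frac{\beta(1/t_1-1)}{1+|t|^2},\qquad\rho=\frac\beta{t_1}-2a,\qquad\kappa=\rho(1+|t|^2),\qquad b_1^\star=\beta-\kappa,$$
$$b_l^\star=\beta(1-t_l/t_1),\qquad\pi_l=\rho t_l+2\beta-b_l^\star\qquad(2\le l\le q).$$
At $t^0$ they equal, in this order, $\frac45\beta,\ \frac25\beta,\ \frac12\beta,\ \frac12\beta,\ \beta,\ \beta$. Choose $\delta=\delta(q)\in(0,1/(4q)]$ so that each stays within a factor $1.1$ of that value on the cube $[\frac12-\delta,\frac12]\times[0,\delta]^{q-1}$. On this cube,
$$\rho\ge\frac\beta3,\qquad b_1^\star\ge\frac a4,\qquad B_t:=a+\sum_{l=1}^qb_l^\star\le\frac12,\qquad0\le\frac{\pi_l-\kappa}{2b_l^\star}\le\frac12\quad(l\ge2).\tag{1}$$
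Let $\mathcal T$ be a grid of $N=n^q$ points in the cube, with spacing $\delta/n$.

**Variables.** There are $D$ *variables*. Each is represented by $g$ attributes, its *copies*. Any remaining attributes are identically zero. The variables consist of

- a group $A_s$ of $r$ *anchors* for each $s\in\mathcal T$, with union $A$;
- $q-1$ *controls*, numbered $2,\dots,q$;
- the set $\mathcal C$ of all other variables, the *candidates*.

For $\mathbf w\in\mathbb R^d$, let $\mathbf v=\mathbf v(\mathbf w)\in\mathbb R^D$ sum the weights over the copies of each variable. Then $\|\mathbf v\|_1\le\|\mathbf w\|_1$. Let $a_s(\mathbf v)$ be the sum of $\mathbf v$ over $A_s$, let $b_1(\mathbf v)$ be its sum over $\mathcal C$, and for $l\ge2$ let $b_l(\mathbf v)$ be the weight of control $l$.

An example is of one of $M=2q+2$ equally likely kinds. We reveal the kind to the learner.

**Public examples.** Consider the $2q+1$ affine forms
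$$e_0=\beta-\sum_s(1-|s|^2)\,a_s(\mathbf v),\qquad e_1=\beta-\sum_s2s_1a_s(\mathbf v),\qquad e_1'=\beta-b_1(\mathbf v),$$
$$e_l=\beta-\sum_s2s_la_s(\mathbf v)-b_l(\mathbf v),\qquad e_l'=2\beta-b_l(\mathbf v)\qquad(2\le l\le q),$$
and let $\mathbf e(\mathbf v)$ be the vector they form. All coefficients lie in $[-1,1]$. Hence each form, multiplied by $\sqrt\omega$, equals $y-\mathbf w^\top\mathbf x$ for one fixed admissible example $(\mathbf x,y)$. These examples are the first $2q+1$ kinds.

**Noise examples.** The last kind depends on a hidden parameter $\tau$, which gives each candidate $j$ a type $\tau_j\in\mathcal T\cup\{0\}$. Candidates of type $0$ are *blank*, and $H_s=\{j:\tau_j=s\}$.

A noise example has $y=0$ and is generated from a latent vector $\mathbf z\in\mathbb R^D$. Controls have $z_i=0$. Anchors and blank candidates get independent uniform signs. Each $j\in H_s$ independently does the following: with probability $\frac12$ it sets $z_j=-z_i$ for a uniformly random $i\in A_s$, and otherwise it draws a fresh sign. Given the anchors, therefore, $z_j$ has mean $-\bar z_s/2$, where $\bar z_s$ is the average of $\mathbf z$ over $A_s$.

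We pass from $\mathbf z$ to $\mathbf x$ in one of two ways.

- **Plain version:** $g=1$, $\sigma=1$, and the attribute of variable $i$ equals $z_i$.
- **Masked version:** $q=1$, $g=k+1$ and $\sigma\le\frac12$. The copies of variable $i$ form the vector $\sigma z_i\mathbf 1+\xi_i$. The *masks* $\xi_i$ are independent of each other and of $\mathbf z$. They have density proportional to $(1-4\|\xi\|_2^2)_+^4$ on the hyperplane $\{\xi\in\mathbb R^{k+1}:\mathbf 1^\top\xi=0\}$.

In both versions $\|\mathbf x\|_\infty\le1$. Since the masks are centered,
$$M\,L(\mathbf w)\ \ge\ \frac\omega2\|\mathbf e(\mathbf v)\|_2^2+\frac{\sigma^2}2\mathbf E(\mathbf v^\top\mathbf z)^2,\tag{2}$$
with equality if $\mathbf w$ is constant on the copies of each variable.

**Objectives.** For each $t\in\mathcal T$, fix a number $\nu\in[0,\frac12]$ and a convex function $P$ of the control weights that has subgradient $(\pi_l)_{l\ge2}$ at $(b_l^\star)_{l\ge2}$. For $q=1$ take $P=0$. Define $\Phi_t=\omega G_t+\sigma^2Q_t$, where
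$$G_t(\mathbf v)=\tfrac12\|\mathbf e(\mathbf v)\|_2^2+\kappa\|\mathbf v_{A\cup\mathcal C}\|_1+P(\mathbf v),\qquad Q_t(\mathbf v)=\tfrac12\mathbf E(\mathbf v^\top\mathbf z)^2+\nu\|\mathbf v_{A\cup\mathcal C}\|_2^2 .$$
A *reference vector* for $t$ is a nonnegative $\mathbf v^\star$ with $a_t(\mathbf v^\star)=a$, with $a_s(\mathbf v^\star)=0$ for $s\ne t$, and with $b_l(\mathbf v^\star)=b_l^\star$ for all $l$. Its $\ell_1$ norm is $B_t$.

**Information per example.** Fix $\tau$, and let a decision tree read at most $k$ attributes of one noise example. Let $\zeta_j$ and $\bar\zeta_s$ be the conditional expectations of $z_j$ and $\bar z_s$ given the values read. Put
$$I=\sup\ \mathbf E\Big[\Big(\sum_{j\text{ blank}}\zeta_j^2\Big)\Big(\sum_{s\in\mathcal T}\bar\zeta_s^{\,2}\Big)\Big],$$
where the supremum is over $\tau$ and over all such trees.

All three lower bounds follow from the next two statements.

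**Proposition 3.1.** *There are $c_0,C_0>0$, depending only on $q$, with the following property. Suppose that*
$$r\ge40,\qquad D\ge C_0Nr,\qquad\omega r\ge C_0\sigma^2n^2,\tag{3}$$
*and that a learner outputs $\mathbf w_t\in W$ for every $t\in\mathcal T$ using $m\le c_0ND/I$ examples. Then there are $\tau$, $t$, and a reference vector $\mathbf v^\star$ for $t$, such that with probability at least $4/5$,*
$$\Phi_t(\mathbf v(\mathbf w_t))>\Phi_t(\mathbf v^\star)+c_0\sigma^2/r .$$

**Lemma 3.2.** *In the plain version $I\le k^2/r^2$. In the masked version $I=O_k(\sigma^4)$.*

### 3.2. Analysis

We assume (3) throughout, with $C_0$ large enough. In particular $|\mathcal C|\ge D/2$. The first step shows that the public examples force weight onto the group $A_t$.

**Lemma 3.3.** *Let $\mu=\beta\delta^2/(24n^2)$. For every reference vector $\mathbf v^\star$ for $t$ and every $\|\mathbf v\|_1\le1$,*
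$$G_t(\mathbf v)\ge G_t(\mathbf v^\star)+\mu\,(a_t(\mathbf v)-a)^2 .$$

*Proof.* Substitution shows that at $\mathbf v^\star$ we have $e_0=\rho$, $e_l=\rho t_l$ for $1\le l\le q$, and $e_1'=\kappa$. The derivative of $\frac12\|\mathbf e\|_2^2$ at $\mathbf v^\star$ with respect to $a_s$ is therefore
$$-\rho(1-|s|^2)-2\rho\,s^\top t=-\kappa+\rho|s-t|^2 .$$
Its derivative with respect to $b_1$ is $-\kappa$, and with respect to $b_l$, $l\ge2$, it is $-\pi_l$.

Expand the quadratic around $\mathbf v^\star$. Use the subgradient inequality for $P$, and $\|\mathbf v_{A\cup\mathcal C}\|_1\ge\sum_s|a_s(\mathbf v)|+b_1(\mathbf v)$. The linear terms in $b_1,\dots,b_q$ cancel, leaving
$$G_t(\mathbf v)-G_t(\mathbf v^\star)\ge\tfrac12\|\mathbf e(\mathbf v)-\mathbf e(\mathbf v^\star)\|_2^2+\sum_s\Big(\kappa|a_s(\mathbf v)|-(\kappa-\rho|s-t|^2)\,a_s(\mathbf v)\Big).$$
Since $\rho|s-t|^2\le\kappa$, the summand for $s$ is at least $\rho|s-t|^2|a_s(\mathbf v)|$. Put $u=\sum_{s\ne t}|a_s(\mathbf v)|\le1$ and $\Delta=|e_1(\mathbf v)-e_1(\mathbf v^\star)|$. The right side is then at least
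$$\tfrac12\Delta^2+\rho(\delta/n)^2u\ge8\mu(\Delta^2+u).$$
Finally, $2t_1\ge\frac12$ and $2s_1\le1$ give $\Delta\ge\frac12|a_t(\mathbf v)-a|-u$. Hence $(a_t(\mathbf v)-a)^2\le8(\Delta^2+u)$. $\square$

Next we show that a near-minimizer of $\Phi_t$ identifies part of $H_t$. Call $\tau$ *typical for $t$* if $r\le|H_t|\le4r$ and at least $|\mathcal C|/4$ candidates are blank. Let
$$J_t(\mathbf v)=\{j\in\mathcal C:\ v_j\ge a/(200r)\}.$$

**Lemma 3.4.** *If $\tau$ is typical for $t$, there is a reference vector $\mathbf v^\star$ for $t$ such that every $\|\mathbf v\|_1\le1$ with $|J_t(\mathbf v)\cap H_t|\le r/10$ satisfies*
$$\Phi_t(\mathbf v)>\Phi_t(\mathbf v^\star)+\frac{\sigma^2a^2}{100\,r}.$$

*Proof.* Write $h_s=\sum_{j\in H_s}v_j$. Conditioning on the anchors gives
$$\mathbf E(\mathbf v^\top\mathbf z)^2=\sum_s\sum_{i\in A_s}\Big(v_i-\frac{h_s}{2r}\Big)^2+\sum_{j\in\mathcal C}\gamma_jv_j^2,\tag{4}$$
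where $\gamma_j\in[\frac34,1]$ is the expected conditional variance of $z_j$.

Let $\mathbf v^\star$ put weight $a/r$ on each anchor of $A_t$, and weight $a/(4r)$ on each of $r$ members of $H_t$. Spread the remaining candidate weight $b_1^\star-a/4\in[0,1]$ evenly over the blanks, and give control $l$ weight $b_l^\star$. By (4) and $\nu\le\frac12$,
$$Q_t(\mathbf v^\star)\le\frac{a^2}r\Big(\frac{49}{128}+\nu+\frac1{16}\Big)+\frac4{|\mathcal C|}\le\frac{a^2}r\Big(\frac12+\nu-\frac1{20}\Big).\tag{5}$$
The last step uses $|\mathcal C|\ge1000r/a^2$, which follows from (3).

Now consider $\mathbf v$, and abbreviate $a_t=a_t(\mathbf v)$. By (4), Cauchy–Schwarz, and the inequality $x^2\ge2ax-a^2$,
$$\begin{aligned}Q_t(\mathbf v)&\ge\frac{(a_t-h_t/2)^2}{2r}+\frac{\nu a_t^2}r+\frac38\sum_{j\in H_t}v_j^2\\&\ge\frac{a^2}r\Big(\frac12+\nu\Big)+\frac{(1+2\nu)\,a\,(a_t-a)}r-\sum_{j\in H_t}\Big(\frac{av_j}{2r}-\frac38v_j^2\Big).\end{aligned}$$
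Each term of the last sum is at most $a^2/(6r^2)$, and at most $a^2/(400r^2)$ if $j\notin J_t(\mathbf v)$. The sum is thus at most $\frac{a^2}r(\frac1{60}+\frac1{100})$.

The term linear in $a_t-a$ is absorbed by Lemma 3.3. Indeed, (3) gives $\omega\mu r\ge200\sigma^2$, so
$$\omega\mu(a_t-a)^2-\frac{2\sigma^2a\,|a_t-a|}r\ge-\frac{\sigma^4a^2}{\omega\mu r^2}\ge-\frac{\sigma^2a^2}{200\,r}.$$
Comparing with (5) proves the lemma, since $\frac1{20}-\frac1{60}-\frac1{100}-\frac1{200}>\frac1{100}$. $\square$

We now draw $\tau$ at random. The types are independent, and $\Pr[\tau_j=s]=p:=2r/|\mathcal C|$ for each $s\in\mathcal T$. By (3), a candidate is blank with probability at least $\frac12$.

**Lemma 3.5.** *Suppose a learner uses $m$ examples and outputs sets $J_t\subseteq\mathcal C$, $t\in\mathcal T$, each of size at most $\ell$. Then*
$$\frac1N\sum_t\mathbf E|J_t\cap H_t|\le r\Big(\frac{4\ell}{|\mathcal C|}+\sqrt{\frac{mI}{N|\mathcal C|}}\Big).$$

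*Proof.* Let $\mathbb P_\tau$ be the law of the transcript, including the learner's coins and the kinds of the examples. Fix $\tau$, a blank $j$, and $t\in\mathcal T$. Let $\tau^{jt}$ be $\tau$ with the type of $j$ changed to $t$. This change multiplies the law of $\mathbf z$ in each noise example by $1-z_j\bar z_t/2$, and affects nothing else.

The positions read are determined by the coins and by earlier observations. Conditioning on a transcript therefore amounts to conditioning on the values of the entries it contains. Under $\tau$, this conditioning keeps different examples independent. Within an example it keeps $z_j$ independent of the anchors. Hence
$$\frac{d\mathbb P_{\tau^{jt}}}{d\mathbb P_\tau}=\prod_{\text{noise examples}}\big(1-\zeta_j\bar\zeta_t/2\big),$$
where each factor is computed from the values read in its own example. Under $\tau$, each product $\zeta_j\bar\zeta_t$ has mean $\mathbf E[z_j\bar z_t]=0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$,
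$$\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau^{jt}})\le\frac14\,\mathbf E_\tau\sum_{\text{noise examples}}\zeta_j^2\,\bar\zeta_t^{\,2}.$$
Once the coins and all other examples are fixed, the reads in a given example follow a decision tree of depth at most $k$. Summing over blank $j$ and over $t$, the divergences therefore total at most $mI/4$.

Let $K_{jt}=\mathbf E[\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau^{jt}})\mid\tau_j=0]$. As $\Pr[\tau_j=0]\ge\frac12$, we have
$$\sum_{j,t}K_{jt}\le mI/2\qquad\text{and}\qquad\sum_j\Pr[j\in J_t\mid\tau_j=0]\le2\ell .$$
The types are independent, so the inequalities of Pinsker and Jensen give
$$\Pr[j\in J_t\mid\tau_j=t]\le\Pr[j\in J_t\mid\tau_j=0]+\sqrt{K_{jt}/2}.$$
Multiply by $p/N$, sum over $j$ and $t$, and apply Cauchy–Schwarz. $\square$

*Proof (of Proposition 3.1).* Apply Lemma 3.5 to $J_t=J_t(\mathbf v(\mathbf w_t))$, which has size at most $200r/a=O_q(r)$. For $C_0$ large and $c_0$ small, the resulting bound is at most $r/100$. So for some $t$, Markov's inequality gives $|J_t\cap H_t|\le r/10$ with probability at least $9/10$.

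By Chebyshev's inequality, $\tau$ fails to be typical for this $t$ with probability at most $2/r+4/|\mathcal C|\le1/10$. Hence there is a typical $\tau$ under which $|J_t\cap H_t|\le r/10$ with probability at least $4/5$. Lemma 3.4 completes the proof, as $a=\Omega_q(1)$. $\square$

*Proof (of Lemma 3.2).* **Plain version.** An unread blank has $\zeta_j=0$, so the first factor in the definition of $I$ is at most $k$.

For the second factor, give the reader more information. Whenever it reads a non-blank candidate, tell it whether the candidate took its sign from an anchor, and from which. Each read now exposes at most one new anchor, whose sign is uniform given the past. The conditional expectation of $r\bar z_s$ is the sum of the exposed signs in $A_s$. The vector of these sums is a martingale with at most $k$ increments, each of norm at most $1$. By Jensen's inequality, $\mathbf E\sum_s\bar\zeta_s^{\,2}\le k/r^2$.

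**Masked version.** Let $U$ be the set of variables touched. Then $|U|\le k$, and at most $k$ of the $k+1$ copies of each are read. For $i\in U$, let $f_\pm$ be the density of the values read from variable $i$ given $z_i=\pm1$. Put $\theta_i=(f_+-f_-)/(f_++f_-)$ and $\theta=\max_{i\in U}|\theta_i|$.

The likelihood of $\mathbf z$ is proportional to $\Lambda(\mathbf z)=\prod_{i\in U}(1+\theta_iz_i)$. Every sign pattern on $U$ has prior probability at least $4^{-|U|}$, and $\Lambda$ sums to $2^{|U|}$ over the patterns. So the prior mean of $\Lambda$ is at least $2^{-k}$. Also $|\Lambda-1|\le2^k\theta$. The $\chi^2$ divergence of the posterior of $\mathbf z$ from its prior is therefore
$$\mathrm{Var}(\Lambda)/(\mathbf E\Lambda)^2\le16^k\theta^2 .$$
Under the prior, the signs of the anchors and blanks are centered and orthonormal. By Bessel's inequality, the squares of their posterior means sum to at most $16^k\theta^2$. Both factors in the definition of $I$ are bounded by this quantity. It remains to show that $\mathbf E\theta^4=O_k(\sigma^4)$.

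First let a *fixed* proper subset $S$ of the copies of variable $i$ be read. Given either value of $z_i$, the expectation of $\theta_i^4$ is at most
$$\int\frac{(f_+-f_-)^4}{(f_++f_-)^3}.$$
This integral is twice the fourth moment of the posterior mean of a uniform sign. By Jensen's inequality it is largest when $|S|=k$.

In that case, projection onto $S$ is a linear bijection of the hyperplane. Hence $f_\pm=\varphi_\pm^4$, where $\varphi_\pm(x)=\varphi(x\mp\sigma\mathbf 1)$ and $\varphi\ge0$ is a compactly supported Lipschitz function depending only on $k$. Since $|f_+-f_-|\le4\max(\varphi_+,\varphi_-)^3|\varphi_+-\varphi_-|$, the integrand is at most $256(\varphi_+-\varphi_-)^4$. The integral is thus $O_k(\sigma^4)$.

When a variable is first touched, its mask is independent of $\mathbf z$ and of everything read so far. Summing the last bound over the at most $k$ first touches and the fewer than $2^{k+1}$ possible subsets gives $\mathbf E\theta^4=O_k(\sigma^4)$. $\square$

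We can now prove the three theorems. An output that violates its norm constraint may be replaced by $\mathbf 0$, so we assume that none does.

*Proof (of Theorem 2.1).* The first claim follows from the second with $\alpha=\varepsilon$. Use the plain version with $q=1$, $D=d$, $\nu=0$, and
$$r=\lfloor c_0/(5\varepsilon)\rfloor,\qquad\omega=\varepsilon/\alpha,\qquad n=\big\lfloor\sqrt{\omega r/C_0}\big\rfloor=\Theta(\alpha^{-1/2}).$$
Condition (3) holds if $\alpha_0$ is small and $C$ is large. Let $\mathbf w_t$ be the output for radius $B_t$. It lies in $W$ by (1).

Here $\Phi_t=4L+\omega\kappa\|\cdot\|_1$. If $m\le c_0ndr^2/k^2$, then Proposition 3.1 and Lemma 3.2 give $\tau$ and $t$ for which, with probability at least $4/5$,
$$4\big(L(\mathbf w_t)-V(B_t)\big)\ge\Phi_t(\mathbf w_t)-\Phi_t(\mathbf v^\star)-\omega\kappa\alpha B_t>5\varepsilon-\varepsilon .$$
The learner then fails at $B_t$. Hence $m>c_0ndr^2/k^2=\Omega\big(d/(k^2\varepsilon^2\sqrt\alpha)\big)$. $\square$

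*Proof (of Theorem 2.2).* Use the masked version with $D=\lfloor d/(k+1)\rfloor$, $\nu=0$, $\omega=1$, $r=40$ and $\sigma^2=160\varepsilon/c_0$. Let $n$ be the largest integer allowed by (3). Then $n=\Theta_k(\min\{d,\varepsilon^{-1/2}\})$.

By (2), $4L(\mathbf w)+\kappa\|\mathbf w\|_1\ge\Phi_t(\mathbf v(\mathbf w))$. Equality holds for the regressor that spreads $\mathbf v^\star$ evenly over the copies, and that regressor has norm $B_t$. Let $\mathbf w_t$ be the output for radius $B_t$. The event in Proposition 3.1 then implies
$$4\big(L(\mathbf w_t)-V(B_t)\big)>c_0\sigma^2/r=4\varepsilon .$$
So a weak learner needs $m>c_0nD/I=\Omega_k(nd/\varepsilon^2)$. $\square$

*Proof (of Theorem 2.3).* Use the plain version with $\omega=1$, $r=\lfloor c_0/(M\varepsilon)\rfloor$ and $n=\lfloor\sqrt{r/C_0}\rfloor$. Then $N=\Theta_q(\varepsilon^{-q/2})$.

For the Lasso with $q$ blocks, number the blocks so that the first is the largest. Fill it with the anchors and candidates, and place control $l$ in block $l$. Then $D\ge d/q$. Take
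$$\nu=0,\qquad P=\sum_{l\ge2}\pi_l|b_l|,\qquad\lambda(t)=(\kappa,\pi_2,\dots,\pi_q)/M .$$
For the elastic net take $q=2$, $D=d$, and
$$\nu=\frac{\pi_2-\kappa}{2b_2^\star},\qquad P=\kappa|b_2|+\nu b_2^2,\qquad\lambda(t)=(\kappa,\nu)/M .$$
By (1), $\nu\in[0,\frac12]$, and $P$ has derivative $\pi_2$ at $b_2^\star$.

In both cases (3) holds, and $MF_{\lambda(t)}(\mathbf w)\ge\Phi_t(\mathbf v(\mathbf w))$, with equality if $\mathbf w$ vanishes on the unused attributes. Apply Proposition 3.1 to the outputs for the parameters $\lambda(t)$. Since $c_0/r\ge M\varepsilon$, a weak learner needs $m>c_0NDr^2/k^2=\Omega_q\big(d/(k^2\varepsilon^{2+q/2})\big)$. $\square$

## 4. Algorithms for LAO path learning

Let $k'=\lfloor k/2\rfloor$. It suffices to reach accuracy $O(\varepsilon)$ and then rescale $\varepsilon$.

### 4.1. Lasso and elastic net

We build a small pool of regressors by running the exponentiated-gradient method of Hazan and Koren (2012) with several penalties. Their gradient estimator has two factors, and only one of them depends on the regressor. So $k'$ runs can share each example.

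For $\mathbf w\in W$, let $\tilde\phi(\mathbf w)=\|\mathbf w\|_1\,\mathrm{sign}(w_j)\,x_j-y$, where $j$ is drawn with probability $|w_j|/\|\mathbf w\|_1$. Set $\tilde\phi(\mathbf 0)=-y$. This is their one-attribute estimator of $\mathbf w^\top\mathbf x-y$. It is unbiased and bounded by $2$. Let $\mathcal U$ be the set of the $2d$ vertices of $W$.

**Algorithm 1.** *Input:* convex penalties $\psi_1,\dots,\psi_N$, a step size $\eta$ and a horizon $T$.

Split the penalties into $\lceil N/k'\rceil$ batches of at most $k'$. For each batch, start one run per penalty and do the following.

1. For $s=1,\dots,T$, take a fresh example and read a uniformly random set $S$ of $k'$ attributes. Let $\tilde{\mathbf x}$ equal $(d/k')\mathbf x$ on $S$ and zero elsewhere. Each run, with its own penalty $\psi$:
   - sets $\mathbf w_s$ to the average of $\mathbf u\in\mathcal U$ under weights proportional to $\exp(-\eta\sum_{s'<s}\tilde{\mathbf g}_{s'}^\top\mathbf u)$;
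   - sets $\tilde{\mathbf g}_s=\tilde\phi(\mathbf w_s)\,\tilde{\mathbf x}+\nabla\psi(\mathbf w_s)$, where $\nabla\psi$ is a subgradient.
2. Each run adds $\bar{\mathbf w}=\frac1T\sum_s\mathbf w_s$ to the pool.
3. On each of $T$ further examples, each run computes half the product of two independent copies of $\tilde\phi(\bar{\mathbf w})$. It records the average as $\hat L(\bar{\mathbf w})$.

At most $2k'\le k$ attributes are read from any example.

#### 4.1.1. Analysis

**Lemma 4.1.** *Suppose the penalties have subgradients of sup-norm at most $G-2$ on $W$. For suitable $\eta$ and $T$, Algorithm 1 uses*
$$O\Big(\frac{G^2d\log(dN)}{k\varepsilon^2}\Big(1+\frac Nk\Big)\Big)$$
*examples, and with probability at least $9/10$ every run satisfies*
$$(L+\psi)(\bar{\mathbf w})\le\min_W(L+\psi)+\varepsilon\qquad\text{and}\qquad|\hat L(\bar{\mathbf w})-L(\bar{\mathbf w})|\le\varepsilon .$$

*Proof.* Let $H=G^2d/k'$, $\delta=1/(30N)$, $\eta=\varepsilon/(4H)$ and $T=\lceil16H\log(2d/\delta)/\varepsilon^2\rceil$. Fix a run. The conditional mean $\mathbf g_s$ of $\tilde{\mathbf g}_s$ given the past is a subgradient of $L+\psi$ at $\mathbf w_s$.

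For $\mathbf u\in\mathcal U$ we have $\eta|\tilde{\mathbf g}_s^\top\mathbf u|\le1$, and the conditional second moment of $\tilde{\mathbf g}_s^\top\mathbf u$ is at most $H$. So the conditional mean of $\exp(\pm\eta\tilde{\mathbf g}_s^\top\mathbf u)$ is at most $1\pm\eta\mathbf g_s^\top\mathbf u+\eta^2H$. It follows that
$$X_t=\sum_{\mathbf u\in\mathcal U}\exp\sum_{s\le t}\big(\eta\mathbf g_s^\top\mathbf w_s-\eta\tilde{\mathbf g}_s^\top\mathbf u-\eta^2H\big),\qquad Y_t=\sum_{\mathbf u\in\mathcal U}\exp\sum_{s\le t}\big(\eta(\tilde{\mathbf g}_s-\mathbf g_s)^\top\mathbf u-\eta^2H\big)$$
are supermartingales that start at $2d$. With probability at least $1-2\delta$, both $X_T$ and $Y_T$ are at most $2d/\delta$. Multiplying their terms for a common $\mathbf u$ then gives
$$\frac1T\sum_s\mathbf g_s^\top(\mathbf w_s-\mathbf u)\le\frac{2\log(2d/\delta)}{\eta T}+2\eta H\le\varepsilon .$$
By linearity this holds for all $\mathbf u\in W$, and convexity gives the first claim.

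The terms averaged in step 3 lie in $[-2,2]$ and have mean $L(\bar{\mathbf w})$. By Hoeffding's inequality, the second claim fails with probability at most $\delta$. A union bound over the runs finishes the proof. $\square$

**Lemma 4.2.** *There are lists of penalties for which the following hold on the event of Lemma 4.1.*

*(a) With $O_q(\varepsilon^{-q/2})$ penalties and $G=6q+2$: for every $\lambda\in[0,2]^q$, the pool contains $\bar{\mathbf w}$ with $F_\lambda(\bar{\mathbf w})\le\min_WF_\lambda+2\varepsilon$.*

*(b) With $O(\alpha^{-1/2}\log(1/\varepsilon))$ penalties and $G=4$: for every $\lambda\in[0,2]$ and $B\in[0,1]$, the pool contains $\bar{\mathbf w}$ with*
$$L(\bar{\mathbf w})+\lambda\|\bar{\mathbf w}\|_1\le V(B)+\lambda(1+\alpha)B+7\varepsilon .$$

*Proof.* (a) Write $R=(R_1,\dots,R_q)$. For each $c$ in a $\sqrt{2\varepsilon}$-net of $[-2,1]^q$, use $\psi_c=\frac12\sum_l(R_l-c_l)_+^2$.

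Let $\mathbf w^\star$ minimize $F_\lambda$ over $W$, and choose $c$ within distance $\sqrt{2\varepsilon}$ of $R(\mathbf w^\star)-\lambda$. Since $\lambda\ge0$,
$$\psi_c(\mathbf w)\ge\lambda^\top(R(\mathbf w)-c)-\tfrac12|\lambda|^2\qquad\text{for all }\mathbf w,$$
whereas
$$\psi_c(\mathbf w^\star)\le\tfrac12|R(\mathbf w^\star)-c|^2\le\lambda^\top(R(\mathbf w^\star)-c)-\tfrac12|\lambda|^2+\varepsilon .$$
Substitute both into $(L+\psi_c)(\bar{\mathbf w})\le(L+\psi_c)(\mathbf w^\star)+\varepsilon$.

(b) For each $c$ in a geometric grid of ratio $e^{\sqrt\alpha}$ covering $[\varepsilon,2/\varepsilon]$, use
$$\psi_c(\mathbf w)=\max_{0\le z\le2}\Big(z\|\mathbf w\|_1-\frac{z^2}{2c}\Big)\le\frac c2\|\mathbf w\|_1^2 .$$
Let $\lambda'=\max\{\lambda,\varepsilon\}$ and $B'=\max\{B,\varepsilon\}$. Choose $c$ within a factor $e^{\sqrt\alpha}$ of $\lambda'/B'$. The corresponding run satisfies
$$L(\bar{\mathbf w})+\lambda'\|\bar{\mathbf w}\|_1\le V(B)+\varepsilon+\frac{cB'^2}2+\frac{\lambda'^2}{2c}\le V(B)+\varepsilon+\lambda'B'\cosh\sqrt\alpha .$$
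Now use $\cosh\sqrt\alpha\le1+\alpha\le2$ and $\lambda'B'\le\lambda B+3\varepsilon$. $\square$

*Proof (of Theorem 2.4).* For the penalized problem, return the member of the pool that minimizes $\hat L+\lambda^\top R$. By Lemmas 4.1 and 4.2(a), it is $4\varepsilon$-optimal.

For the constrained problem, let $\tilde B$ be the permitted radius, $B$ or $(1+\alpha)B$. Use Lemma 4.2(a) with $R_1=\|\cdot\|_1$ in the first case, and Lemma 4.2(b) in the second. Either way, for every $\lambda\in[0,2]$ some member $\bar{\mathbf w}_i$ of the pool satisfies
$$\hat L(\bar{\mathbf w}_i)+\lambda(\|\bar{\mathbf w}_i\|_1-\tilde B)\le V(B)+8\varepsilon .$$
Find the distribution $(p_i)$ on the pool that minimizes
$$\sum_ip_i\hat L(\bar{\mathbf w}_i)+2\Big(\sum_ip_i\|\bar{\mathbf w}_i\|_1-\tilde B\Big)_+ .$$
This is a linear program, and by the minimax theorem its value is at most $V(B)+8\varepsilon$. By convexity, $\mathbf w=\sum_ip_i\bar{\mathbf w}_i$ satisfies
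$$L(\mathbf w)+2(\|\mathbf w\|_1-\tilde B)_+\le V(B)+9\varepsilon .$$
If $\|\mathbf w\|_1>\tilde B$, scale $\mathbf w$ down to norm $\tilde B$. As $L$ is $2$-Lipschitz on $W$ in the $\ell_1$ norm, the result has loss at most $V(B)+9\varepsilon$. $\square$

### 4.2. Ridge regression

In the Euclidean case, one sampling distribution serves all regressors, provided it is fitted to the data.

**Algorithm 2.** *Input:* integers $n,T$ and a threshold $K$.

1. Using $n\lceil d/k\rceil$ examples, read each attribute $n$ times. Let $S_i$ be the sum of the squared readings of attribute $i$, and set $p_i=(S_i+n/d)/(\sum_jS_j+n)$.
2. For each of $T$ further examples, let $x_i'=x_i\mathbf 1\{x_i^2\le S_i\}$. Draw $k'$ indices independently from $p$. For each drawn index $j$ form the vector with the single entry $x_j'/p_j$ at position $j$, and let $\hat{\mathbf x}$ be the average of these vectors. Put $\mathbf u=(\hat{\mathbf x},-y)$, and form $\mathbf u'$ likewise from $k'$ new draws.
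3. Let $\hat\Sigma$ be the average of $\mathbf u\mathbf u'^\top\mathbf 1\{\|\mathbf u\|_2\|\mathbf u'\|_2\le K\}$ over these examples. Return $\hat L(\mathbf w)=\frac12(\mathbf w,1)^\top\hat\Sigma\,(\mathbf w,1)$.

#### 4.2.1. Analysis

Take $n=\lceil8\log(30d)/\varepsilon^2\rceil$.

**Lemma 4.3.** *With probability at least $14/15$ over step 1, for all $i$,*
$$p_i\ge\frac1{31d},\qquad\Pr[x_i'\ne x_i]\le\varepsilon^2,\qquad\frac{\mathbf E[x_i'^2]}{p_i}\le31n\varepsilon^2 .$$

*Proof.* By Markov's inequality, $\sum_iS_i\le30n$ with probability at least $29/30$. In that case $p_i\ge\max\{S_i/(31n),\,1/(31d)\}$.

Let $\gamma_i(s)=\mathbf E\min\{1,x_i^2/s\}$, with $\gamma_i(0)=\Pr[x_i\ne0]$. This function is continuous, non-increasing, and tends to $0$. If $\gamma_i(0)>\varepsilon^2$, choose $s_i>0$ with $\gamma_i(s_i)=\varepsilon^2$. The event $S_i<s_i$ forces the sum of $\min\{1,x_i^2/s_i\}$ over the $n$ readings to be below $1\le n\varepsilon^2/2$. By Chernoff's bound, this has probability at most $e^{-n\varepsilon^2/8}\le1/(30d)$.

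So with probability at least $29/30$, we have $\gamma_i(S_i)\le\varepsilon^2$ for all $i$. This implies $\Pr[x_i'\ne x_i]\le\varepsilon^2$ and $\mathbf E[x_i'^2]\le S_i\varepsilon^2$. $\square$

We also need the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z$ be a centered random $d'\times d'$ matrix with $\|Z\|\le R$ and $\|\mathbf EZZ^\top\|,\|\mathbf EZ^\top Z\|\le H$. Then the average of $T$ independent copies has operator norm at least $\varepsilon$ with probability at most $2d'\exp\big(-\frac{T\varepsilon^2/2}{H+R\varepsilon/3}\big)$.

*Proof (of Theorem 2.5).* Condition on the event of Lemma 4.3. For $\|\mathbf w\|_2\le1$, Cauchy–Schwarz gives
$$\mathbf E(\mathbf w^\top(\mathbf x-\mathbf x'))^2\le\sum_iw_i^2\Pr[x_i'\ne x_i]\le\varepsilon^2 .$$
Replacing $\mathbf x$ by $\mathbf x'$ therefore changes $L(\mathbf w)$ by at most $2\varepsilon$. The modified loss is $\frac12(\mathbf w,1)^\top\Sigma\,(\mathbf w,1)$, where $\Sigma=\mathbf E\,\mathbf z\mathbf z^\top$ and $\mathbf z=(\mathbf x',-y)$.

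Given the example, $\mathbf u$ and $\mathbf u'$ are independent with mean $\mathbf z$, and
$$\mathbf E[\mathbf u\mathbf u^\top\mid\mathbf x,y]\preceq\mathbf z\mathbf z^\top+\frac1{k'}\,\mathrm{diag}\Big(\frac{x_1'^2}{p_1},\dots,\frac{x_d'^2}{p_d},0\Big).$$
The right side always has trace at most $2+31d/k'$, and its expectation has norm at most $2+31n\varepsilon^2/k'$. Let $H$ be the product of these two numbers. Then $\|\mathbf E[\|\mathbf u'\|_2^2\,\mathbf u\mathbf u^\top]\|\le H$, and likewise with $\mathbf u$ and $\mathbf u'$ exchanged.

Take $K=H/\varepsilon$. For unit vectors $\mathbf a,\mathbf b$, the truncation in step 3 changes the mean of $\mathbf a^\top\mathbf u\mathbf u'^\top\mathbf b$ by at most
$$\frac1K\,\mathbf E\big[|\mathbf a^\top\mathbf u|\,\|\mathbf u'\|_2\cdot|\mathbf b^\top\mathbf u'|\,\|\mathbf u\|_2\big]\le\frac HK=\varepsilon .$$
Apply the Bernstein inequality to the centered truncated matrices, with $R=2K$ and $T=O(H\log d/\varepsilon^2)$. It gives $\|\hat\Sigma-\Sigma\|\le2\varepsilon$ with probability at least $29/30$. Hence $|\hat L-L|\le4\varepsilon$ on the unit ball. Since $H=O\big(\frac dk(1+\frac{\log d}k)\big)$, the number of examples is as claimed. $\square$

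## 5. Conclusions and Open Questions

The attribute efficiency of the Lasso is a property of one optimization problem, fixed before the measurements are taken. A data set that must serve every value of the parameter is polynomially more expensive. In high dimension, with $q$ parameters, the overhead is $1+\varepsilon^{-q/2}/k$ up to a logarithm. Ridge regression has no such overhead.

The lower bounds concern the trade-off between loss and norm. They do not apply to a user who wants only the best predictor in the largest ball. By Theorem 2.4, a user who tolerates a constant factor in the norm pays only logarithmically more.

Two questions remain. The first is whether the factor $\log(d/\varepsilon)$ between our bounds can be removed, and whether weak and strong learners differ at that scale. The second is the dependence on a growing budget $k$ when $d\ll\varepsilon^{-3/2}$, where Theorem 2.2 is tight only for fixed $k$.
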